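# A Sharp Lower-bound on Class-Selective Rejection Error for Symmetric Gaussian Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The gain of the optimum class-selective rejection rule over top-$m$ ranking is determined, in the limit of small error rates, for equally likely gaussian classes with a common covariance and a symmetric (transitive) arrangement. First, a rule with a small error rate is shown to restrict the distances between the classes. Then, an entropy inequality for three classes is derived and used to prove a lower-bound. For a fixed non-integer average number of classes $\bar n>1$, the optimum error rate is at least the top-$k\lfloor\bar n\rfloor$ error rate raised to the power $\omega_k+o(1)$. Here $\omega_k=4,\,3,\,8/3,\,5/2$ for $k=1,2,3,4$, and $\omega_k=1+\sqrt2$ for every $k\ge5$. The bound is uniform in the number of classes and in the dimension. Finally, examples show that each power is attained, and that the bound fails without symmetry or without gaussian densities.

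**CR Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models; I.5.2 [Pattern Recognition]: Design Methodology.

**Key Words:** class-selective rejection, ranking, gaussian classes, list decoding, error exponent.

## Contents

1. Introduction
2. Necessary Conditions
3. Small Groups of Classes
4. Lower-bound
5. Examples
6. Implications
7. Conclusion

## 1 Introduction

Consider $N$ equally likely classes with probability density functions (p.d.f.s) $f_1,\dots,f_N$ on $\mathbb R^d$. A *class-selective* rule assigns a subset of the classes to each pattern $x$. If $\alpha_i(x)$ is the probability that class $i$ is included, the error rate and the average number of classes are

$$e=\frac1N\sum_i\int(1-\alpha_i)f_i\,dx,\qquad \bar n=\frac1N\sum_i\int\alpha_i\sum_jf_j\,dx.\tag{1}$$

Ha [1], extending the reject option of Chow [2], found the best tradeoff between these quantities. One keeps the classes whose *posterior* probability exceeds a threshold, or the best class if there are none. The threshold rule also appears in Forney's work on list decoding [3]. We write $e^*(\bar n)$ for the least error rate of a rule, possibly randomised, whose average number of classes is at most $\bar n$.

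The usual alternative is top-$m$ ranking, which always keeps the $m$ most probable classes. Let $e_{\rm top}(m)$ be its error rate, ties being broken by index. Ha proved upper-bounds on the optimum error rate and compared the two rules numerically on gaussian and uniform p.d.f.s. He observed that the gap depends on the p.d.f.s and can be large. Lorieul, Joly and Shasha [4] characterised the problems with no gap, and bounded the gap from below. We ask how large it can be.

Coding theory offers error exponents for both kinds of rule, namely, lists of variable size [3, 5, 6] and lists of fixed size [7, 8, 9]. These results concern random codes, best possible codes, or special families such as orthogonal signals. We know of no earlier bound on the ratio of the two exponents that holds for each individual symmetric arrangement.

In this report, a *gaussian problem* has equal priors and a common nonsingular covariance. After a linear change of coordinates, $f_i(x)=\varphi(x-\mu_i)$, where $\varphi$ is the standard normal p.d.f. The centres $\mu_i$ may coincide. The problem is *symmetric* if, for all $i$ and $j$, some isometry permutes the centres, with their multiplicities, and maps $\mu_i$ to $\mu_j$. Ha's three-class example is symmetric, and so is every finite geometrically uniform code [10].

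Define

$$\omega_k=\max\Big\{2+\frac2k,\ 1+\sqrt2\Big\},\qquad\theta_k=\frac1{\omega_k}=\min\Big\{\frac{k}{2k+2},\ \sqrt2-1\Big\}.\tag{2}$$

Fix a non-integer $\bar n>1$ and an integer $m\ge\lfloor\bar n\rfloor$, and let $k=\lfloor m/\lfloor\bar n\rfloor\rfloor$. We shall prove that all symmetric gaussian problems satisfy

$$e^*(\bar n)\ \ge\ e_{\rm top}(m)^{\,\omega_k+o(1)}\qquad\text{as }e_{\rm top}(m)\to0,\tag{3}$$

uniformly in $N$ and $d$, and that no smaller power is valid. The powers $2+2/k$ come from regular simplices, as in zero-rate list decoding [7]. Simplices are extremal up to $k=4$. From $k=5$ on, a large set of orthogonal centres is extremal, and the power stays at $1+\sqrt2$.

Section 2 derives conditions that any accurate rule imposes on the centres. Section 3 treats the confusion within a small group of classes. The lower-bound is stated and proven in Section 4, in a form that also covers integer and growing $\bar n$. Section 5 gives the matching examples. Sections 6 and 7 discuss the implications and summarise the results.

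## 2 Necessary Conditions

Let $0<\varepsilon<1$ and $n\ge1$. We call a rule, possibly with empty outputs, *$(\varepsilon,n)$-balanced* if

$$\int(1-\alpha_i)f_i\le\varepsilon\quad\text{and}\quad\int\alpha_i\sum_jf_j\le n\qquad\text{for every }i.\tag{4}$$

In this section we assume that a gaussian problem has such a rule. Symmetry is not needed. Since a minimum is at most any weighted average, (4) gives

$$\int\min\Big\{f_i,\ \frac\varepsilon n\sum_jf_j\Big\}\le2\varepsilon.\tag{5}$$

Fix $\delta\in(0,1]$, and put

$$T=\ln\frac1\varepsilon,\qquad b=\sqrt{2T},\qquad r_{ij}=|\mu_i-\mu_j|.$$

We assume that $b$ exceeds a sufficiently large constant. In Sections 2 and 4, all constants depend on $\delta$ only, and **$A\lesssim B$ means $A\le\exp(O(b))\,B$**. This notation absorbs powers of $b$, and changes of order $1/b$ in an exponent of $\varepsilon$.

Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives, for any function $0\le\alpha\le1$,

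$$\int\alpha(x)\varphi(x-y)\,dx\ge\Phi(s)\ \Longrightarrow\ \int\alpha(x)\varphi(x-y')\,dx\ge\Phi(s-|y-y'|).\tag{6}$$

### 2.1 Near Classes

Define $c_0$ by $\Phi(c_0-1)=1/(1+\delta/2)$. Two classes are *near* if $r_{ij}\le b-c_0$. In particular, each class is near itself. A tuple of classes is *spread* if no two of its members are near.

**Lemma 1** *Each class is near at most $\nu=\lfloor(1+\delta/2)n\rfloor$ classes.*

**Proof:** For large $b$ we have $1-\varepsilon\ge\Phi(b-1)$. By (6), each $j$ near $i$ has $\int\alpha_if_j\ge\Phi(c_0-1)$. By (4), these integrals sum to at most $n$. ∎

We shall use the list sizes $m_k=k\lfloor(1+\delta)n\rfloor$ for $1\le k\le5$. They satisfy $m_k\le10n$ and

$$m_k+1-k\nu\ \ge\ \lfloor(1+\delta)n\rfloor+1-\nu\ \ge\ \delta n/2.\tag{7}$$

### 2.2 Distant Classes

**Lemma 2** *Let $\rho\ge b/2$, and let $W_i(x)$ count the classes $j$ with $r_{ij}>\rho$ and $f_j(x)\ge f_i(x)$. Then*

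$$\int f_i\min\{1,W_i/n\}\ \lesssim\ \varepsilon^{\,1/2-b^2/(4\rho^2)}.\tag{8}$$

**Proof:** Take $\mu_i=0$, let $P$ be the law with p.d.f. $f_i$, and put

$$\ell_j(x)=\ln\frac{f_j(x)}{f_i(x)}=\langle x,\mu_j\rangle-\frac{|\mu_j|^2}2.$$

We first show that any set $S$ of classes with $|\mu_j|>\rho$ satisfies

$$P\big(\max_S\ell_j\ge0\big)\le(T+2)\exp\Big(\frac T2+\frac{T^2+2T}{2\rho^2}\Big)\,P\big(\max_S\ell_j\ge T\big).\tag{9}$$

We may assume that $S$ is nonempty. Let $j(x)$ be the first index in $S$ that maximises $\ell_j(x)/|\mu_j|^2$, and put

$$\ell(x)=\ell_{j(x)}(x),\qquad v(x)=\mu_{j(x)}/|\mu_{j(x)}|^2.$$

Since $v$ is a subgradient of a convex function, $\langle x-x',v(x)-v(x')\rangle\ge0$. Hence $x\mapsto x+\tau v(x)$ is injective for every $\tau\ge0$. Being a piecewise translation, it preserves volume.

On the left-hand event of (9) we have $\ell\ge0$. The part where $\ell\ge T$ already lies in the right-hand event. The rest is covered by the slices $s\le\ell<s+1$, for integers $0\le s<T$. With $\tau=T-s$, our map sends such a slice into the right-hand event, and

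$$|x+\tau v|^2-|x|^2=\tau+\frac{2\tau\ell+\tau^2}{|\mu_{j(x)}|^2}\le T+\frac{T^2+2T}{\rho^2}.$$

Comparing $\varphi$ at the two points and summing over the slices proves (9).

Now form $S$ by keeping each class with $|\mu_j|>\rho$ independently with probability $1/n$. The left side of (9) has mean

$$\int f_i\big[1-(1-1/n)^{W_i}\big]\ \ge\ \frac12\int f_i\min\{1,W_i/n\}.$$

At any $x$, at most $\varepsilon\sum_jf_j/f_i$ classes have $\ell_j\ge T$. By (5), the last probability in (9) therefore has mean at most $2\varepsilon$. This gives (8). ∎

### 2.3 Intermediate Distances

The next lemma belongs to the family of arguments that bound an error probability from below by a distance distribution; see [11]. Define

$$g(u)=\frac{(u-1)^2}{4u},\qquad1\le u\le3.\tag{10}$$

This function is convex and increasing, with $g'\le2/9$ and $g(3)=1/3$. Moreover, $g(u)\le(u-1)/12$ for $u\le3/2$.

**Lemma 3** *Let $\theta\in\{1/4,1/3\}$ and $m\le10n$. Suppose that top-$m$ ranking misses each class with conditional probability $\lesssim\varepsilon^\theta$. If $1\le u\le3$ and $g(u)\le\theta$, then for every $i$,*

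$$\#\{j:r_{ij}\le b\sqrt u\}\ \lesssim\ n\,\varepsilon^{-g(u)}.\tag{11}$$

**Proof:** Let $A_j$ be the region where $j$ is among the top $m$. Each pattern lies in at most $m$ of these regions, so (5) yields

$$\sum_j\int_{A_j}\min\{f_i/\varepsilon,f_j\}\le\int\min\Big\{mf_i/\varepsilon,\sum_jf_j\Big\}\le20n.\tag{12}$$

Consider a class $j$ with $r=r_{ij}\le b\sqrt u$. Put $c=(r^2-b^2)/(2r)$ if $r>b$, and $c=0$ otherwise. Then

$$c^2\le g(u)b^2\le\theta b^2,\qquad(r-c)^2-b^2\le c^2.$$

Let $y$ be the point of the segment $[\mu_j,\mu_i]$ at distance $c$ from $\mu_j$, and let $\psi(x)=\varphi(x-y)$.

By hypothesis, $\int_{A_j}f_j\ge\Phi(b\sqrt\theta-C_1)$ for a constant $C_1$. By (6), $\int_{A_j}\psi\ge\Phi(-C_1)$. At least half of this mass lies in a slab of constant width, centred at $y$ and orthogonal to the segment (in any direction if $r=0$). In that slab, both $f_j$ and $f_i/\varepsilon$ are at least $\psi\exp(-c^2/2-O(b))$.

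Thus each such $j$ contributes $\gtrsim\varepsilon^{g(u)}$ to the left side of (12), and (11) follows. ∎

## 3 Small Groups of Classes

For any $K$ classes, completing the square gives the standard Bhattacharyya-type bound

$$\int\min_jf_j\le\int\prod_jf_j^{1/K}=\exp\Big(-\frac1{2K^2}\sum_{\rm pairs}r_{ij}^2\Big).\tag{13}$$

The extremal example for long lists behaves like a group of $K=1+\sqrt2$ classes. We therefore need a substitute for (13) between $K=2$ and $K=3$, and a way of choosing which group to examine.

### 3.1 A Three-Class Inequality

Let $D(\cdot\|\cdot)$, $I$, $H$ and $h$ denote relative entropy, mutual information, entropy and differential entropy. Let $Z\in\mathbb R^d$ have finite second moment and finite $h(Z)$. Put $Y_s=\sqrt sZ+G$, where $G$ is an independent standard normal vector. For every $y\in\mathbb R^d$,

$$D\big(\mathrm{law}(Z)\,\|\,\varphi(\cdot-y)\big)=\frac12\int_0^\infty\mathbb E\,\Big|\,\mathbb E[Z|Y_s]-\frac{\sqrt sY_s+y}{1+s}\Big|^2ds.\tag{14}$$

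This is Verdú's mismatched estimation formula [12] for a gaussian prior. It also follows from the vector identity $I(Z;Y_s)=\frac12\int_0^s\mathrm{mmse}$ of [13], where $\mathrm{mmse}(s)=\mathbb E|Z-\mathbb E[Z|Y_s]|^2$. Indeed, the integrand equals $(\mathbb E|Z-y|^2+sd)/(1+s)^2-\mathrm{mmse}(s)$, and $I(Z;Y_s)-\frac d2\ln s\to h(Z)-h(G)$.

**Lemma 4** *Let $X$ be a random pattern with finite second moment, and let $J_0,J_1,J_2$ be random classes. Assume that the joint law is invariant under permutations of $J_0,J_1,J_2$, and that*

$$D_0=\mathbb E\,D\big(\mathrm{law}(X|J_0)\,\|\,f_{J_0}\big)<\infty.$$

*Put $R=\mathbb E|\mu_{J_1}-\mu_{J_0}|^2$, $I_1=I(X;J_1|J_0)$ and $I_2=I(X;J_1,J_2|J_0)$. Then, for every real $\kappa\in[1,2]$,*

$$D_0+\kappa(2-\kappa)I_1+\frac{\kappa(\kappa-1)}2I_2\ \ge\ \frac{\kappa R}{4(\kappa+1)}.\tag{15}$$

**Remarks:** The cases $\kappa=1$ and $\kappa=2$ are entropy forms of (13) with $K=\kappa+1$. Linear interpolation between them would give a smaller right side. The proof uses quadratic interpolation through $0,1,2$.

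**Proof:** Put $Z=X-\mu_{J_0}$, $V_q=\mu_{J_q}-\mu_{J_0}$ and $\sigma=1/(\kappa+1)$. By invariance, $\mathbb E|Z-V_1|^2=\mathbb E|Z|^2$ and $\mathbb E|V_1-V_2|^2=R$. Hence

$$\mathbb E\langle Z,V_1\rangle=\mathbb E\langle Z,V_2\rangle=\mathbb E\langle V_1,V_2\rangle=R/2.$$

For $q=0,1,2$, let $S_q=V_1+\dots+V_q$, with $S_0=0$, and define

$$\Delta_q=\mathbb E\,D\big(\mathrm{law}(Z|J_0,\dots,J_q)\,\|\,\varphi(\cdot-\sigma S_q)\big).$$

Expanding the square, with $I_0=0$, gives

$$\Delta_q=D_0+I_q-\frac R4\big[2\sigma q-\sigma^2q(q+1)\big].\tag{16}$$

By (14), $\Delta_q=\frac12\int_0^\infty\mathbb E|\xi_q|^2ds$, where

$$\xi_q=\mathbb E[Z|Y_s,J_0,\dots,J_q]-\frac{\sqrt sY_s+\sigma S_q}{1+s}.$$

Since $J_1$ and $J_2$ can be interchanged,

$$\mathbb E[\xi_q|Y_s,J_0]=\xi_0-q\zeta,\qquad\zeta=\frac{\sigma\,\mathbb E[V_1|Y_s,J_0]}{1+s}.$$

The function $Q(z)=\frac12\int_0^\infty\mathbb E|\xi_0-z\zeta|^2ds$ is a finite, non-negative polynomial of degree at most two. We have $Q(0)=\Delta_0$. By Jensen's inequality, $Q(1)\le\Delta_1$ and $Q(2)\le\Delta_2$.

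The Lagrange weights at $\kappa$ for the nodes $0,1,2$ are

$$\lambda_0=\tfrac12(\kappa-1)(\kappa-2),\qquad\lambda_1=\kappa(2-\kappa),\qquad\lambda_2=\tfrac12\kappa(\kappa-1).$$

Only $\lambda_0$ can be negative, and at that node we have equality. Therefore

$$\sum_q\lambda_q\Delta_q\ \ge\ \sum_q\lambda_qQ(q)=Q(\kappa)\ \ge\ 0.$$

The bracket in (16) is quadratic in $q$ and equals $\kappa/(\kappa+1)$ at $q=\kappa$. Substituting (16) thus gives (15). ∎

### 3.2 Choice of a Group

**Lemma 5** *Let $k\in\{3,4,5\}$, and give each edge of the complete graph on $k+1$ vertices a weight $u\in[1,3]$. Then either some triangle has all its weights at least $2$, or there are $K$ vertices and a spanning tree on them such that*

$$\frac1{K^2}\sum_{\rm pairs}u-\sum_{\rm tree}g(u)\ \ge\ \theta_k.\tag{17}$$

**Proof:** Take a minimum spanning tree, and let $U$ be its largest weight. For any $2\le K\le k+1$, it has a subtree on $K$ vertices containing an edge of weight $U$. Let $u_1\le\dots\le u_{K-1}=U$ be the weights of this subtree.

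By minimality, each pair weighs at least as much as every tree edge on the path joining it. Deleting the edges numbered $l,\dots,K-1$ separates at least $\binom K2-\binom l2=l+\dots+(K-1)$ pairs, all of weight at least $u_l$. Summation by parts gives $\sum_{\rm pairs}u\ge\sum_l l\,u_l$. The left side of (17) is thus at least the concave function

$$F=\sum_{l=1}^{K-1}\Big[\frac{l\,u_l}{K^2}-g(u_l)\Big].$$

*Case a: $U\le3/2$.* Take $K=k+1\le6$. Chebyshev's sum inequality and $g(u)\le(u-1)/12$ give

$$F\ge\sum_l\Big[\frac{u_l}{2K}-g(u_l)\Big]\ge\frac{K-1}{2K}\ge\theta_k.$$

*Case b: $3/2<U\le7/4$.* Take $K=4$. By concavity, it suffices to evaluate $F$ at the six vertices of the region of possible weights:

| | $(1,1,U)$ | $(1,U,U)$ | $(U,U,U)$ |
|---|---|---|---|
| $U=3/2$ | $41/96$ | $43/96$ | $7/16$ |
| $U=7/4$ | $195/448$ | $201/448$ | $93/224$ |

*Case c: $U>7/4$.* Take $K=3$. If $u_1\ge2$, we have the required triangle. Otherwise, $(u_1,u_2)$ lies in the pentagon with the following vertices:

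| $(u_1,u_2)$ | $(1,\frac74)$ | $(\frac74,\frac74)$ | $(2,2)$ | $(2,3)$ | $(1,3)$ |
|---|---|---|---|---|---|
| $F$ | $47/112$ | $71/168$ | $5/12$ | $31/72$ | $4/9$ |

The smallest entry of the two tables is $93/224>0.415>\sqrt2-1$. ∎

## 4 Lower-bound

**Theorem 1** *For every $\delta>0$ there is a constant $C(\delta)$ with the following property. Let $n\ge1$ be real, and let $k\ge1$ and $m\ge k\lfloor(1+\delta)n\rfloor$ be integers. If a gaussian problem has an $(\varepsilon,n)$-balanced rule, then*

$$\sqrt{\ln\frac1\varepsilon}\ \le\ \sqrt{\omega_k\ln\frac1{e_{\rm top}(m)}}+C(\delta).\tag{18}$$

*For a symmetric gaussian problem, (18) holds with $\varepsilon=e^*(n)$.*

**Remarks:** We use the convention $\ln(1/0)=\infty$. The constant does not depend on $N$, $d$, $n$, $k$ or the centres. For fixed $n$, we may choose $\delta$ so that $\lfloor(1+\delta)n\rfloor=\lfloor n\rfloor$, which gives (3).

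**Proof:**

Let us first deduce the second statement from the first. Take a rule with error rate at most $\varepsilon$ and average number of classes at most $n$. Let $\gamma_{ij}$ be a symmetry that maps $\mu_i$ to $\mu_j$. For the functions $\alpha_i'=\frac1N\sum_j\alpha_j\circ\gamma_{ij}$, the two integrals in (4) equal the two averages in (1). The new rule is therefore balanced, and we can let $\varepsilon$ decrease to $e^*(n)$.

For the first statement, we may assume $\delta\le1$, $k\le5$ and $m=m_k$, because $e_{\rm top}$ is non-increasing. Bounded values of $b$ are covered by enlarging $C(\delta)$. It then suffices to show that

$$e_{\rm top}(m_k)\lesssim\varepsilon^{\theta_k}.\tag{19}$$

Indeed, (19) reads $T\le\omega_k\ln(1/e_{\rm top}(m_k))+O(\sqrt T)$, which implies (18). We proceed in three steps, each of the first two supplying the hypothesis of Lemma 3 for the next.

### 4.1 The Case $k=1$

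If class $i$ is missed at $x$, then at least $m_1+1$ classes, including $i$, have $f_j(x)\ge f_i(x)$. By Lemma 1 and (7), at least $\delta n/2$ of them are not near $i$. Lemma 2 with $\rho=b-c_0$ shows that each class is missed with conditional probability $\lesssim\varepsilon^{1/4}$.

This proves (19) for $k=1$. It also makes (11) available for $u\le3/2$.

### 4.2 The Case $k=2$

Fix a grid of $O(b)$ points in $[1,3]$, with mesh at most $1/b$, that contains $1$, $3/2$ and $3$. For a spread pair with $r_{ij}^2\le3b^2$, define its *level* as the least grid point $u$ such that $r_{ij}^2\le ub^2$. Then

$$ub^2-O(b)\le r_{ij}^2\le ub^2.\tag{20}$$

If class $i$ is missed at $x$, at least $m_2+1$ classes have $f_j(x)\ge f_i(x)$. By Lemma 2, the event that at least $\delta n/4$ of them are farther than $b\sqrt{3/2}$ from $i$ has conditional probability $\lesssim\varepsilon^{1/3}$.

Outside this event, (7) provides at least $(\delta n/4)^2$ pairs $(j,l)$ among these classes such that $(i,j,l)$ is spread and $r_{ij},r_{il}\le b\sqrt{3/2}$. For each of them, $f_i(x)=\min\{f_i,f_j,f_l\}(x)$. We sum (13) over all pairs with these distance properties, grouped by the levels $u,u'$ of $(i,j)$ and $(i,l)$. By (11), the remaining probability of a miss is

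$$\lesssim\ n^{-2}\sum_{u,u'\le3/2}n^2\,\varepsilon^{-g(u)-g(u')}\,\varepsilon^{(u+u'+1)/9}\ \lesssim\ \varepsilon^{1/3},$$

because $g(u)\le(u-1)/9$ in this range.

This bound holds for each class and proves (19) for $k=2$. Since $g(3)=1/3$, Inequality (11) is now available for all $u\in[1,3]$.

### 4.3 The Cases $k=3,4,5$

At each $x$, sort the classes by decreasing p.d.f. Cut the sequence into consecutive *blocks* of $m+1$ classes, discarding an incomplete last block. Let $f_B(x)$ be the smallest p.d.f. in block $B$. Each $f_B(x)$ bounds the p.d.f.s at its own rank and the next $m$ ranks, so

$$e_{\rm top}(m)\le\frac{m+1}N\int\sum_Bf_B(x)\,dx.\tag{21}$$

By Lemma 1 and (7), each block contains at least $(\delta n/2)^{k+1}$ ordered spread $(k+1)$-tuples. By Lemma 5, each of these has a sub-tuple in one of the following families $\mathcal F$ of ordered $K$-tuples:

- *Type a:* the pairs with $r_{ij}>b\sqrt3$.
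- *Type b:* the spread $K$-tuples whose levels form, up to reordering, one given pattern that satisfies (17).
- *Type c:* the spread triples whose sorted levels are given values $2\le u_1\le u_2\le u_3\le3$.

Every family is closed under reordering, and there are $O(b^{15})$ families. A given $K$-tuple is contained in $O(n^{k+1-K})$ of the $(k+1)$-tuples of a block. Hence, for each block, some family has $\gtrsim n^K$ members inside that block. Assign the block to the first such family.

Fix a family $\mathcal F$, and let $w$ be the contribution of its blocks to the right side of (21). It remains to prove $w\lesssim\varepsilon^{\theta_k}$. By the choice of the assignment,

$$w\lesssim\frac1{Nn^{K-1}}\int\sum_{\substack{\mathbf j\in\mathcal F\\ \text{inside one block at }x}}\min_{j\in\mathbf j}f_j(x)\,dx.\tag{22}$$

*Type a.* The sum in (22) is at most $2\sum_if_i\min\{m,W_i\}$, with $\rho=b\sqrt3$. Lemma 2 gives $w\lesssim\varepsilon^{5/12}\le\varepsilon^{\theta_k}$.

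*Type b.* Applying (11) along the tree gives $|\mathcal F|\lesssim Nn^{K-1}\varepsilon^{-\sum_{\rm tree}g(u)}$. Drop the block condition in (22). Then (13), (20) and (17) give $w\lesssim\varepsilon^{\theta_k}$.

*Type c.* Assume $w>0$. Draw a pattern $X$ and a block $B$ assigned to $\mathcal F$, with joint density $(m+1)f_B(x)/(Nw)$. Then draw $(J_0,J_1,J_2)$ uniformly among the members of $\mathcal F$ inside $B$. This law has the invariance required in Lemma 4, and $X$ has gaussian tails.

Given $(X,B)$, each value of $(J_0,\dots,J_q)$ has probability $\lesssim n^{-q-1}$, for $q=0,1,2$. A class lies in at most one block, and $f_B\le f_i$ for $i\in B$. The joint density of $(J_0,X)$ at $(i,x)$ is therefore $\lesssim f_i(x)/(Nw)$. Since $H(J_0)\le\ln N$,

$$D_0\le\ln(1/w)+O(b).\tag{23}$$

The same bound on probabilities gives $H(J_0,\dots,J_q|X,B)\ge(q+1)\ln n-O(b)$. Also $H(J_0|X,B)\le\ln(m+1)$, and $(X,J_0)$ determines $B$. Hence

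$$H(J_1,\dots,J_q|X,J_0)\ge q\ln n-O(b),\qquad q=1,2.\tag{24}$$

Write $g_l=g(u_l)$. The level of $(J_0,J_1)$ is distributed as a uniform choice from $u_1,u_2,u_3$. Moreover, two sides of levels $u_1$ and $u_2$ connect the triple. By (11),

$$\begin{aligned}H(J_1|J_0)&\le\ln n+T(g_1+g_2+g_3)/3+O(b),\\ H(J_1,J_2|J_0)&\le2\ln n+T(g_1+g_2)+O(b).\end{aligned}\tag{25}$$

Subtracting (24) from (25) bounds $I_1$ and $I_2$. By (20), $R\ge2T(u_1+u_2+u_3)/3-O(b)$. Lemma 4 and (23) now give $w\lesssim\varepsilon^\Theta$ for every $\kappa\in[1,2]$, where

$$\Theta=\frac{\kappa(u_1+u_2+u_3)}{6(\kappa+1)}-\frac{\kappa(2-\kappa)}3(g_1+g_2+g_3)-\frac{\kappa(\kappa-1)}2(g_1+g_2).\tag{26}$$

We have $g'\le2/9$, $(\kappa+1)(2-\kappa)\le2$ and $(\kappa+1)(5-\kappa)\le9$. Therefore

$$\frac{\partial\Theta}{\partial u_3}\ge\kappa\Big[\frac1{6(\kappa+1)}-\frac{2(2-\kappa)}{27}\Big]\ge0,$$

$$\frac{\partial\Theta}{\partial u_2}+\frac{\partial\Theta}{\partial u_3}\ge\kappa\Big[\frac1{3(\kappa+1)}-\frac{5-\kappa}{27}\Big]\ge0.$$

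Lowering $u_3$ to $u_2$, and then both to $u=u_1$, thus gives

$$\Theta\ge\frac{\kappa u}{2(\kappa+1)}-\kappa g(u).$$

Finally, choose $\kappa+1=\sqrt2\,u/(u-1)$, which lies in $[2,3]$ because $2\le u\le3$. The inequality of arithmetic and geometric means yields

$$\Theta\ge\Big(\sqrt{u/2}-\sqrt{g(u)}\Big)^2=\frac{\big((\sqrt2-1)u+1\big)^2}{4u}\ge\sqrt2-1\ge\theta_k.\tag{27}$$

This proves (19), and with it the theorem. ∎

## 5 Examples

Section 5.1 shows that (18) is attained up to its additive constant. Section 5.2 shows what happens when its hypotheses are removed.

### 5.1 Extremal Problems

**Theorem 2** *Fix a non-integer $\bar n>1$ and an integer $m\ge\lfloor\bar n\rfloor$, and let $k=\lfloor m/\lfloor\bar n\rfloor\rfloor$. There is a sequence of symmetric gaussian problems with $0<e_{\rm top}(m)\to0$ and*

$$\sqrt{\ln\frac1{e^*(\bar n)}}=\sqrt{\omega_k\ln\frac1{e_{\rm top}(m)}}+O(1),\tag{28}$$

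*where the constant depends on $\bar n$ and $m$.*

**Remarks:** The problems are orthogonal signal sets, and the estimates below are of the classical kind [3, 5]. The new fact is that no other symmetric gaussian problem gives a larger power. For $\bar n<2$, all the centres are distinct.

**Proof:** Let $n_0=\lfloor\bar n\rfloor$. Take as centres $a$ times the standard basis vectors of $\mathbb R^M$, with $n_0$ classes at each, and let $a\to\infty$. For $0<c\le a/\sqrt2$, keep all the classes at centre $l$ when

$$x_l\ge\max_jx_j-(a-\sqrt2c).$$

Comparing each wrong coordinate with the true one, we find for this rule

$$\text{average number of classes}\le n_0\big[1+M\Phi(-c)\big],\qquad e\le M\Phi(c-\sqrt2a).\tag{29}$$

*Case a: $k\le4$.* Take $M=k+1$, and a constant $c$ so large that the first bound in (29) is at most $\bar n$. Then $\sqrt{\ln(1/e^*)}\ge a-O(1)$.

Since $m<N$, ranking always omits a least probable class, so $e_{\rm top}(m)\ge\frac1N\int\min_jf_j$. The centroid is at distance $a\sqrt{k/(k+1)}$ from every centre. Integrating over the unit ball around it gives

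$$\sqrt{\ln(1/e_{\rm top})}\le a\sqrt{\frac k{2k+2}}+O(1)=\frac a{\sqrt{\omega_k}}+O(1).$$

*Case b: $k\ge5$.* Take $c=(\sqrt2-1)a$ and $M=\lfloor\exp(c^2/2)\rfloor$. Then $M\Phi(-c)\to0$, and for large $a$,

$$e^*(\bar n)\le\exp\big((c^2-a^2)/2\big)=\exp\big(-(\sqrt2-1)a^2\big).$$

The number of wrong coordinates exceeding $c-1$ is binomial with mean $(M-1)\Phi(1-c)\to\infty$. For large $a$, it is at least $m$ with probability at least $1/2$. Independently, the true coordinate is below $c-1$ with probability $\Phi(c-1-a)$. Hence

$$\sqrt{\ln(1/e_{\rm top})}\le\frac{a-c}{\sqrt2}+O(1)=(\sqrt2-1)a+O(1).$$

In both cases, $e^*(\bar n)\to0$ and "$\ge$" holds in (28). Theorem 1 gives the reverse inequality, and also $e_{\rm top}(m)\to0$. ∎

For $1<\bar n<2$ and $m=2$, the extremal problem is the equilateral three-class problem of [1], with its centres moved apart.

The power $4$ is also exact when both rules have the same fixed integer budget $\bar n=m\ge3$. Theorem 1 applies with $k=1$ and $\delta<1/m$. The construction of *Case a*, with $M=2$ and $n_0=m-1$, attains the bound.

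### 5.2 Comparison with Other Problems

Fix any $\bar n>1$ and any $m$.

*Without symmetry.* Choose $N$ such that $1+m(m+1)/N<\bar n$ and $N>m$. Place $m+1$ gaussian classes at one point of the line, and let the other centres move far away from this point and from each other. Keeping all the classes at the nearest centre shows that $e^*(\bar n)\to0$. However, $e_{\rm top}(m)\ge1/N$.

*Without gaussian p.d.f.s.* Take $M>m$ classes, uniform on the unit balls around the standard basis vectors of $\mathbb R^M$. This arrangement is symmetric. All the balls contain a neighbourhood of the centroid, so $e_{\rm top}(m)>0$. Keeping every class whose ball contains $x$ makes no error. Two balls intersect inside a ball of radius $1/\sqrt2$, so this rule keeps at most $1+M2^{-M/2}$ classes on average. Thus $e^*(\bar n)=0$ for large $M$.

*With a shorter list.* If $m<\lfloor\bar n\rfloor$, then $\lfloor\bar n\rfloor$ identical gaussian classes give $e^*(\bar n)=0<e_{\rm top}(m)$.

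## 6 Implications

In theoretical terms, the results quantify the dependence on the p.d.f.s observed in [1]. With uniform p.d.f.s, the optimum rule can remove an error that ranking retains. With symmetric gaussian classes and a fixed integer budget, it can asymptotically multiply $\ln(1/e)$ by at most four.

Theorem 1 also applies to each geometrically uniform code on the gaussian channel, including binary linear codes with antipodal signalling. Consider any sequence of such codes, of any rate, decoded with an average list size of at most $3/2$. Its error exponent is at most $4$ times the maximum-likelihood exponent of the same codes. It is also at most $1+\sqrt2$ times their exponent with a fixed list of five.

For a gaussian problem without symmetry, take a rule with error rate $e>0$ and average number of classes $\bar n\ge1$, and let $2e<\eta<1$. By Markov's inequality, deleting at most a fraction $\eta$ of the classes leaves a $(2e/\eta,\,2\bar n/\eta)$-balanced rule. Theorem 1 then applies to the remaining classes.

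We have not optimised $C(\delta)$. The bound describes small error rates and is not intended as a numerical estimate at moderate ones.

## 7 Conclusion

The optimum class-selective rejection error has been bounded from below by a power of the ranking error, for symmetric gaussian problems with equal priors and a common covariance. We first showed that an accurate rule limits the numbers of near and intermediate classes, and the influence of distant ones. The ranking error was then reduced to confusions within groups of at most six classes. The critical groups were handled by an entropy inequality that interpolates between two and three classes. The resulting powers are $4$, $3$, $8/3$, $5/2$ and $1+\sqrt2$, independently of the number of classes and of the dimension. Simplices attain the first four, and large orthogonal arrangements attain the last.
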